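# The Dual Condition for the Convex Subdifferential Sum Formula by a Single Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Burachik and Jeyakumar: proper lower semi-continuous convex functions $f$ and $g$ satisfy $\partial(f+g)=\partial f+\partial g$ on $\operatorname{dom}f\cap\operatorname{dom}g$, provided that $\operatorname{Epi}f^*+\operatorname{Epi}g^*$ is weak\* closed. The proof separates a closed convex set from a polytope and makes three substitutions in the resulting inequality. It uses no biconjugates, no infimal convolution and no separation in the dual space. It is valid in every real Hausdorff locally convex space, and in particular in the original setting of Banach spaces. For the same class of functions, the same separation proves the Hiriart-Urruty–Phelps formula and, when the domains meet, the formula for $\operatorname{Epi}(f+g)^*$ on which the original proof depends.

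*Keywords:* Subdifferential sum formula, closed epigraph condition, conjugate function, strict separation

*Mathematics Subject Classification:* 46N10, 49J52, 90C25

## 1. Introduction

Many optimality conditions in convex optimization come from splitting a subgradient of a sum into subgradients of its terms. For proper lower semi-continuous convex functions $f,g:X\to\mathbb R\cup\{+\infty\}$, this splitting is expressed by

$$
\partial(f+g)(x)=\partial f(x)+\partial g(x),\qquad \forall x\in\operatorname{dom}f\cap\operatorname{dom}g. \tag{1}
$$

The formula can fail, and the classical conditions that guarantee it are interiority conditions on the domains [1]. Burachik and Jeyakumar [6, Theorem 3.1] showed that, in a Banach space, weak\* closedness of $\operatorname{Epi}f^*+\operatorname{Epi}g^*$ is enough. They treated indicator functions in [5]. Boţ and Wanka [4] obtained the theorem in locally convex spaces.

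The proofs known to us start from a calculus rule that holds without any regularity condition. In [6] this rule is

$$
\operatorname{Epi}(f+g)^*=\operatorname{cl}(\operatorname{Epi}f^*+\operatorname{Epi}g^*), \tag{2}
$$

which is valid when the domains meet. It is deduced there from the Moreau–Rockafellar identity $(f+g)^*=\operatorname{cl}(f^*\oplus g^*)$, where $\oplus$ denotes infimal convolution. That identity comes in turn from the Fenchel–Moreau theorem, applied to $f$ and $g$ on $X$ and to $f^*\oplus g^*$ on the dual space (compare [7, Sections 2 and 3]). Borwein, Burachik and Yao [2, Corollary 3.8] start instead from a sum rule for $\varepsilon$-subdifferentials, of the type established by Hiriart-Urruty and Phelps [10]. Further rules of this kind appear in [8]. In both approaches the quoted rule does most of the work.

The aim of this note is to prove the theorem from the definitions and one application of the strict separation theorem. We separate the epigraph of $(y,z)\mapsto f(y)+g(z)$ from a polytope placed on the diagonal $y=z$, slightly below that epigraph. The resulting inequality produces a point of $\operatorname{Epi}f^*+\operatorname{Epi}g^*$ and also places it in a prescribed weak\* neighbourhood. Neither (2) nor the Fenchel–Moreau theorem is needed, and there are no cases to distinguish.

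The ingredients have precedents. Viewing $f+g$ as the restriction of $f(y)+g(z)$ to the diagonal is the familiar decoupling device [3], [12, Section 7]. Working on a finite-dimensional set determined by a weak\* neighbourhood is an idea used for approximate subdifferentials [11], weak fuzzy sum rules [3] and suprema of convex functions [9]. Our reason for the hyperplane being non-vertical is the one in the usual proof that $\varepsilon$-subdifferentials are non-empty [13]. The formulas proved below are all known. The contribution is the proof, of which we know no earlier occurrence.

Section 2 fixes the notation and states the separation theorem. Section 3 contains the whole proof of the sum formula, followed by comments on it. Section 4, which is not needed for that proof, obtains the Hiriart-Urruty–Phelps formula and (2) by the same argument.

## 2. Conjugate Functions and Separation

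Throughout, $X$ is a real Hausdorff locally convex space, for instance a Banach space. Its continuous dual $X'$ carries the weak\* topology, and $X'\times\mathbb R$ carries the product topology, also called weak\*. Closures in these spaces are denoted by $\operatorname{cl}$. By definition, the sets

$$
U(F,\varepsilon)=\{(p,\alpha)\in X'\times\mathbb R \mid |p|\le\varepsilon \text{ on } F,\ |\alpha|\le\varepsilon\},
$$

with $F\subset X$ finite and $\varepsilon>0$, form a base of neighbourhoods of $(0,0)$.

A function $f:X\to\mathbb R\cup\{+\infty\}$ is *proper* if $\operatorname{dom}f=\{y\mid f(y)<+\infty\}$ is non-empty. Its *conjugate* and the *epigraph* of the conjugate are

$$
f^*(u)=\sup_{y\in\operatorname{dom}f}\{u(y)-f(y)\},\qquad
\operatorname{Epi}f^*=\{(u,\alpha)\in X'\times\mathbb R\mid f^*(u)\le\alpha\}.
$$

For $x\in\operatorname{dom}f$ and $\eta\ge0$, we put

$$
\partial_\eta f(x)=\{u\in X'\mid u(y-x)\le f(y)-f(x)+\eta,\ \forall y\in X\}.
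$$

The *subdifferential* is $\partial f(x)=\partial_0f(x)$. The *indicator function* $\delta_D$ equals $0$ on $D$ and $+\infty$ elsewhere.

The only result we quote is the following form of the Hahn–Banach theorem [14, Theorem 3.4(b)].

**Separation Theorem.** *Let $A$ and $B$ be disjoint non-empty convex subsets of a real Hausdorff locally convex space, with $A$ closed and $B$ compact. Then there is a continuous linear functional $\Lambda$ such that $\Lambda(a)<\Lambda(b)$ for all $a\in A$ and $b\in B$.*

## 3. The Sum Formula

We now prove the theorem of Burachik and Jeyakumar. We then compare the argument with the usual one and give two examples that explain its ingredients.

**Theorem 3.1** ([6]; [4] for locally convex spaces). *Suppose that $f,g:X\to\mathbb R\cup\{+\infty\}$ are proper, lower semi-continuous and convex, and that $E:=\operatorname{Epi}f^*+\operatorname{Epi}g^*$ is weak\* closed. Then, at every $x\in\operatorname{dom}f\cap\operatorname{dom}g$,*

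$$
\partial(f+g)(x)=\partial f(x)+\partial g(x).
$$

**Proof.** Adding subgradient inequalities gives the inclusion $\supset$. For the converse, let $v\in\partial(f+g)(x)$.

*Normalization.* Replace $f$ by $f(x+\cdot)-f(x)-v$ and $g$ by $g(x+\cdot)-g(x)$. The new subdifferentials at $0$ are $\partial f(x)-v$ and $\partial g(x)$. The new conjugates are $u\mapsto f^*(u+v)-(u+v)(x)+f(x)$ and $w\mapsto g^*(w)-w(x)+g(x)$. Hence $E$ is replaced by its image under the weak\* homeomorphism

$$
T(p,\alpha)=\big(p-v,\ \alpha-p(x)+f(x)+g(x)\big),
$$

and it remains closed. We may therefore assume that

$$
f(0)=g(0)=0,\qquad f+g\ge0,
$$

and we must show that $0\in\partial f(0)+\partial g(0)$. Note that now $f^*\ge0$ and $g^*\ge0$.

*Separation.* Fix a finite set $F\subset X$ and $\varepsilon>0$. Let $K$ be the convex hull of $\{0\}\cup F\cup(-F)$, and consider the convex subsets

$$
A=\{(y,z,r)\mid f(y)+g(z)\le r\},\qquad B=\{(k,k,-\varepsilon)\mid k\in K\}
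$$

of $X\times X\times\mathbb R$. The set $A$ contains the origin and is closed by lower semi-continuity. The set $B$ is compact, being the convex hull of finitely many points. They are disjoint because $f+g\ge0$. So there are $u,w\in X'$ and $t\in\mathbb R$ such that

$$
u(y)+w(z)-tr<(u+w)(k)+t\varepsilon,\qquad\forall (y,z,r)\in A,\ \forall k\in K. \tag{3}
$$

We make three substitutions in (3).

(a) Taking $(y,z,r)=(0,0,0)$ and $k=0$ gives $t>0$. After dividing $u$, $w$ and $t$ by $t$, we have $t=1$.

(b) Taking $(y,z,r)=(0,0,0)$ and $k\in F\cup(-F)$ gives $|u+w|<\varepsilon$ on $F$.

(c) Taking $k=0$ and $r=f(y)+g(z)$, and then the supremum over $y\in\operatorname{dom}f$ and $z\in\operatorname{dom}g$, gives $f^*(u)+g^*(w)\le\varepsilon$.

*Conclusion.* By (c), the point $(u+w,\varepsilon)=(u,f^*(u))+(w,\varepsilon-f^*(u))$ lies in $E$. By (b), it lies in $U(F,\varepsilon)$. Since $F$ and $\varepsilon$ were arbitrary, $(0,0)\in\operatorname{cl}E=E$. Thus $f^*(u_0)+g^*(-u_0)\le0$ for some $u_0\in X'$. Both terms are non-negative, so both vanish. Hence $u_0\le f$ and $-u_0\le g$ on $X$, that is, $u_0\in\partial f(0)$ and $-u_0\in\partial g(0)$. $\square$

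**Remark 3.2.** The usual argument can also be shortened by normalizing first. One supposes that $(0,0)\notin E$ and separates this point from $E$ in $X'\times\mathbb R$. One then represents the separating functional by an element of $X\times\mathbb R$ and contradicts $f+g\ge0$ by means of $f=f^{**}$ and $g=g^{**}$.

Even this version needs a separation in the dual space in addition to the Fenchel–Moreau theorem, whose standard proof consists of separations in $X\times\mathbb R$ and a treatment of vertical hyperplanes. The proof above replaces all of these steps by (3).

The first example shows why only a compact part of the diagonal is used in $B$.

**Example 3.3.** On $X=\mathbb R^2$, let $f(y)=-\sqrt{y_1y_2}$ for $y_1,y_2\ge0$ and $f(y)=+\infty$ otherwise, and let $g=\delta_{\{0\}\times\mathbb R}$. These functions are lower semi-continuous and convex, they vanish at $0$, and $f+g\ge0$.

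Suppose that (3) held with $K=X$. Then $u+w$ would be bounded below on $X$, so $w=-u$, and (c) would give $f^*(u)+g^*(-u)\le\varepsilon$. But $g^*(-u)$ is finite only if $u_2=0$, and in that case $f^*(u)\ge\sup_{s\ge0}(u_1+\sqrt s)=+\infty$. So the separation step, which makes no use of the closedness of $E$, can fail for the whole diagonal.

The second example shows that Theorem 3.1 itself implies an extension theorem of Hahn–Banach type. Some input of this kind is therefore unavoidable.

**Example 3.4.** Let $\varphi$ be a continuous linear functional on a closed subspace $M$ of $X$. Put $f=\varphi$ on $M$ and $f=+\infty$ elsewhere, and let $g=\delta_{\{0\}}$. Then $g^*=0$, while $f^*(u)$ equals $0$ if $u$ extends $\varphi$ and $+\infty$ otherwise. So $E$ is either empty or $X'\times[0,\infty)$, and it is closed in both cases. As $0\in\partial(f+g)(0)$, Theorem 3.1 gives $\partial f(0)\ne\emptyset$. Every element of $\partial f(0)$ is a continuous linear extension of $\varphi$.

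## 4. Formulas without the Closure Condition

The closedness of $E$ was not used to obtain (a), (b) and (c). These statements therefore also yield formulas that need no regularity condition. In this section $f$ and $g$ are proper lower semi-continuous convex functions on $X$ with $\operatorname{dom}f\cap\operatorname{dom}g\neq\emptyset$, and $E=\operatorname{Epi}f^*+\operatorname{Epi}g^*$ need not be closed.

**Proposition 4.1** (Hiriart-Urruty and Phelps [10]). *For each $x\in\operatorname{dom}f\cap\operatorname{dom}g$,*

$$
\partial(f+g)(x)=\bigcap_{\eta>0}\operatorname{cl}\big(\partial_\eta f(x)+\partial_\eta g(x)\big).
$$

**Proof.** The set $\partial_{2\eta}(f+g)(x)$ is weak\* closed and contains $\partial_\eta f(x)+\partial_\eta g(x)$. Intersecting over $\eta>0$ gives the inclusion $\supset$.

Conversely, let $v\in\partial(f+g)(x)$ and $\eta>0$, and normalize as in Theorem 3.1. The new $\eta$-subdifferentials at $0$ are $\partial_\eta f(x)-v$ and $\partial_\eta g(x)$. For any finite $F$ and any $\varepsilon\in(0,\eta]$, statement (c) and the non-negativity of the conjugates give $f^*(u)\le\eta$ and $g^*(w)\le\eta$. This means that $u\in\partial_\eta f(0)$ and $w\in\partial_\eta g(0)$. Since $F$ and $\varepsilon$ are arbitrary, (b) gives $0\in\operatorname{cl}(\partial_\eta f(0)+\partial_\eta g(0))$. $\square$

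Lowering the polytope by a constant gives formula (2).

**Proposition 4.2** (see [6, Section 2]). $\operatorname{Epi}(f+g)^*=\operatorname{cl}E$.

**Proof.** The set $\operatorname{Epi}(f+g)^*$ is an intersection of weak\* closed half-spaces. It contains $E$ because $(f+g)^*(u+w)\le f^*(u)+g^*(w)$. Hence it contains $\operatorname{cl}E$.

Conversely, let $(v,\alpha)\in\operatorname{Epi}(f+g)^*$ and choose $x\in\operatorname{dom}f\cap\operatorname{dom}g$. Replace $f$ and $g$ as in Theorem 3.1, and write $T(v,\alpha)=(0,c)$. The new functions satisfy $f(0)=g(0)=0$ and $f+g\ge-c$, so $c\ge0$. We must show that $(0,c)$ is in the closure of the new set $E$.

Given a finite set $F$ and $\varepsilon>0$, put $\lambda=(c+\varepsilon)/\varepsilon$. Carry out the separation step with $\lambda F$ in place of $F$ and $c+\varepsilon$ in place of $\varepsilon$. The sets $A$ and $B$ are still disjoint, since $f+g\ge-c$. Now (c) gives $(u+w,c+\varepsilon)\in E$, and (b) gives $|u+w|<(c+\varepsilon)/\lambda=\varepsilon$ on $F$. Hence $E$ meets $(0,c)+U(F,\varepsilon)$, as required. $\square$
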